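\documentclass[a4paper,10pt]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite,hyperref}
\usepackage[a4paper,margin=2.5cm]{geometry}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\av}{av}
\newcommand{\hav}{\widehat{\av}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\begin{document}

\title{One Dimension for Every $m$ Outliers: Uniform Sampling for PCA and Projective Clustering with Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ding, Huang and Yu showed that a small uniform sample suffices for center-based clustering with exactly $z$ outliers when the optimal clusters are ``significant''. They asked whether this criterion extends to PCA and to projective clustering. We answer both questions.

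For rank-$r$ PCA, the counterpart of ``every cluster has $m$ points'' is that every inlier has leverage at most $1/m$. Earlier guarantees under this condition need $z<m$, because the inlier subspace is not identifiable otherwise. We prove that, for any $z$, the outliers cost $z/m$ dimensions and nothing else. A polynomial time algorithm finds one random subspace of dimension $r+\lceil z/m\rceil$ whose expected cost on \emph{every} significant set of $n-z$ points is at most the optimal rank-$r$ cost of that set. With $r+q$ dimensions the ratio is $\max\{1,1/(q+1-z/m)\}$ if $q+1>z/m$. No algorithm has a smaller ratio for this guarantee, and no finite ratio exists for smaller $q$.

We obtain the same ratios, up to $1+\epsilon$, from a uniform sample whose size is polynomial in $r$ and $n/m$ and independent of $n/z$ and the dimensionality. Exactly $z$ outliers are discarded and there is no additive error. When $z/m<r+1$, it follows that $\lfloor z/m\rfloor$ extra dimensions are necessary and sufficient for sub-linear time approximation. For projective clustering, we show that bounded leverage is not enough. We then give a criterion under which a uniform sample yields a $(1+\epsilon)$-approximation with exactly $k$ flats and $z$ outliers.
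\end{abstract}

\section{Introduction}
\label{sec-intro}

Principal component analysis (PCA) approximates $n$ points of $\R^D$ by an $r$-dimensional subspace, and projective clustering approximates them by a union of $k$ flats. A single corrupted point can move either solution arbitrarily far, so one usually lets the algorithm discard $z$ outliers.

The resulting problems are hard in the worst case. Hardt and Moitra~\cite{HM13} proved hardness of robust subspace recovery under the Small Set Expansion hypothesis. Simonov {\em et al.}~\cite{SFGP19} ruled out constant factor approximations in time $f(D)n^{o(D)}$ under the Exponential Time Hypothesis. Bhaskara and Kumar~\cite{BK18} gave a bi-criteria algorithm that enlarges the rank and discards more than $z$ points. Deshpande and Pratap~\cite{DP20} assume that the inliers account for a fixed fraction of the total error of the optimal subspace. For projective clustering, it is NP-hard to decide whether the optimum is zero even without outliers~\cite{MT82}.

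A second line of work assumes that the inliers are incoherent, {\em i.e.}, each of them has leverage at most $1/m$. The key quantity is then $\theta=z/m$. The Outlier Pursuit algorithm of Xu {\em et al.}~\cite{XCS12} is proved to recover noiseless inliers when $\theta\le 9/121$. With noise, their analysis needs $\theta\le 9/1024$ and loses a factor $O(n)$ in the squared error. Cherapanamjeri {\em et al.}~\cite{CJN17} reduced this factor to $O(r)$ for $\theta\le 1/128$. Under a related resilience condition, Steinhardt {\em et al.}~\cite{SCV18} obtained a constant factor in the spectral norm with a subspace of dimension $O(r)$. List-decodable subspace recovery~\cite{BK21,RY20} tolerates more outliers, but requires certifiable anti-concentration of the inlier distribution.

\subsection{Existing Sampling Methods and Our Main Results}
\label{sec-results}

Without outliers, \textbf{uniform sampling} gives good low-rank approximations of incoherent matrices~\cite{MTJ15}, and good $k$-median solutions when the optimal clusters are large~\cite{MOP04,HJL23}. Li and Haupt~\cite{LH15} and Rahmani and Atia~\cite{RA17} run Outlier Pursuit on sampled points to recover exactly low-rank inliers when the outliers are few. Ding and Xu~\cite{DX12} use uniform sampling for projective clustering, and in the general case they discard an extra fraction of the input.

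Our starting point is the work of Ding, Huang and Yu~\cite{DHY19}. They call a clustering instance $(\epsilon_1,\epsilon_2)$-significant if every optimal cluster has at least $m=\frac{\epsilon_1}{k}n$ points and $z=\frac{\epsilon_2}{k}n$. For such instances they obtain sample sizes independent of $n/z$ and $D$, while discarding exactly $z$ outliers. Their bounds for $k$-median/means have an additive error that depends on the cluster diameters. They leave open whether the significance criterion applies to PCA with outliers and to projective clustering with outliers.

\textbf{The difficulty for subspaces.} The analysis of~\cite{DHY19} moves each inlier to its optimal center. After this transformation, one well-served point certifies a whole cluster. A subspace has no such property, since it can fit most of the inliers and miss a direction carried by the rest. Moreover, when $z\ge m$ the outliers can create directions that are as significant as the true ones. Many different subsets are then equally plausible as the inliers, and a small sample cannot tell which one is optimal.

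\textbf{Our contributions.} We compute a single solution that is good for all the plausible subsets at once. For an integer $q\ge0$ with $q+1>\theta$, define
\begin{equation*}
\rho_q(\theta)=\max\Big\{1,\ \frac{1}{q+1-\theta}\Big\}.
\end{equation*}

\begin{enumerate}
\item \textbf{The exact price of outliers} (Theorem~\ref{the-main}). In polynomial time we find a random subspace of dimension $r+q$ whose expected cost on each significant set of $n-z$ points is at most $\rho_q(\theta)$ times the optimal rank-$r$ cost of that set. The ratio is $1$ for $q=\lceil\theta\rceil$, even if the outliers are the majority. It is $1/(1-\theta)$ for $q=0$. For every $q$, this is the best possible ratio for such a guarantee (Theorem~\ref{the-lb1}).

\item \textbf{Uniform sampling for PCA} (Theorems~\ref{the-sample} and~\ref{the-boost}). Write $m=\frac{\epsilon_1}{r}n$, and fix $\theta$ and $\epsilon$. A sample of $O(\frac{r}{\epsilon_1}\log 2r)$ points gives the ratio $(2+\epsilon)\rho_q(\theta)$, and a sample of $O(\frac{r^2}{\epsilon_1}\log 2r)$ points gives $(1+\epsilon)\rho_q(\theta)$. The running time is polynomial in the sample size and linear in $D$. The first sample size is optimal up to the logarithm. With fewer than $\min\{r,\lfloor\theta\rfloor\}$ extra dimensions, any finite approximation must read $\Omega(n/r)$ points (Theorem~\ref{the-lb2}).

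\item \textbf{Uniform sampling for projective clustering} (Theorem~\ref{the-proj}). Bounded leverage does not suffice here, even for $z=0$. We give a stronger criterion, which for $0$-dimensional flats is that of~\cite{DHY19}. Under it, uniform sampling yields a $(1+\epsilon)$-approximation whenever $\theta<1$.
\end{enumerate}

The argument for the first result also gives a polynomial time robust mean estimator whose error has the optimal constant for every fraction of added outliers below $1/2$ (Section~\ref{sec-ext}).

Several ingredients come from earlier work. Relaxing a projector to a matrix between $0$ and $\Id$ is standard, as in the $k$-means relaxation of Peng and Wei~\cite{PW07}. Rounding such a matrix to a random subspace appears in Warmuth and Kuzmin~\cite{WK08}. Steinhardt {\em et al.}~\cite{SCV18} use a saddle point problem in which the points reconstruct each other, and Cohen {\em et al.}~\cite{CLM15} reweight points to reduce their leverage. The main new step is Lemma~\ref{lem-mix}, which converts fractional outliers into fractional dimensions with no loss in cost.

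\subsection{Preliminaries}
\label{sec-pre}

The input $P\subset\R^D$ has $n$ points. Point sets are multisets, and samples are drawn independently with replacement. For a point set $X$, a closed set $F\subset\R^D$ and a matrix $0\preceq Y\preceq\Id$, let
\begin{equation*}
\Cost(X,F)=\sum_{p\in X}\dist(p,F)^2,\qquad \Cost(X,Y)=\sum_{p\in X}p^\top(\Id-Y)p .
\end{equation*}
The two agree when $Y$ is the projector onto a subspace $F$. For an integer $y\ge 0$, let $\Delta^{-y}(X,F)$ be the sum of the $|X|-y$ smallest values of $\dist(p,F)^2$. Equivalently,
\begin{equation}
\Delta^{-y}(X,F)=\int_0^\infty\Big(\big|\{p\in X\mid \dist(p,F)^2>x\}\big|-y\Big)_+\,dx. \label{for-int}
\end{equation}

\begin{definition}[PCA and Projective Clustering with Outliers]
Both problems ask for a set $F$ minimizing $\Delta^{-z}(P,F)$. In PCA with outliers, $F$ is a linear subspace of dimension at most $r$. In projective clustering with outliers, $F$ is a union of at most $k$ affine flats of dimension at most $j<D$.
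\end{definition}

We denote the optimal value by $\OPT$ and the $n-z$ inliers of an optimal solution by $P_{opt}$.

\begin{definition}[Significant Fit]
\label{def-fit}
A \emph{fit} of $P$ consists of a subset $I\subseteq P$ and a point $\tilde p\in\R^D$ for each $p\in I$. Its \emph{cost} is $\Phi=\sum_{p\in I}\|p-\tilde p\|^2$, its \emph{rank} is the dimension of the span of the points $\tilde p$, and its \emph{outliers} are $P\setminus I$. The fit is \emph{$m$-significant} if
\begin{equation}
\langle\tilde p,u\rangle^2\le\frac1m\sum_{p'\in I}\langle\tilde p',u\rangle^2\qquad\text{for all }p\in I,\ u\in\R^D. \label{for-sig}
\end{equation}
Its \emph{load} is its rank plus $|P\setminus I|/m$.
\end{definition}

Condition (\ref{for-sig}) says that the fitted points have leverage at most $1/m$. For example, take a $k$-means solution whose clusters have at least $m$ points, and let $\tilde p$ be the center of $p$. This is the transformation of~\cite{DHY19}, and it is an $m$-significant fit of rank at most $k$.

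\begin{definition}[$(\epsilon_1,\epsilon_2)$-Significant Instance of PCA]
An instance of PCA with $z=\frac{\epsilon_2}{r}n$ outliers is $(\epsilon_1,\epsilon_2)$-significant if, for some optimal solution, projecting $P_{opt}$ onto the optimal subspace gives an $m$-significant fit with $m=\frac{\epsilon_1}{r}n$.
\end{definition}

Throughout we assume $m\le n-z$, and we write
\begin{equation*}
\theta=\frac zm=\frac{\epsilon_2}{\epsilon_1},\qquad \kappa=\frac nm=\frac r{\epsilon_1}.
\end{equation*}
Nothing is assumed about the outliers or about the residuals $p-\tilde p$. We treat convex programs and eigendecompositions as solved exactly. With the ellipsoid method~\cite{GLS88}, $b$ bits of accuracy cost a factor $\mathrm{poly}(b)$ in time and add $2^{-b}\sum_{p}\|p\|^2$ to the bound of Theorem~\ref{the-main}(i).

Section~\ref{sec-imp} collects three sampling and trimming lemmas. Sections~\ref{sec-pca} and~\ref{sec-proj} treat PCA and projective clustering. Section~\ref{sec-boost} turns the expected cost bound into a high probability bound, and Section~\ref{sec-example} contains the lower bounds.

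\section{Implications of Significant Instance}
\label{sec-imp}

In this section we fix a fit with at most $z$ outliers, and parameters $\delta\in(0,\frac1{10}]$ and $\eta\in(0,1)$. We assume that the fit has \emph{coordinates}: a matrix $B$ and vectors $x_p\in\R^d$, $d\le r$, such that
\begin{equation}
\tilde p=Bx_p,\qquad \frac1n\sum_{p\in I}x_px_p^\top=\Id,\qquad \|x_p\|^2\le\kappa. \label{for-coord}
\end{equation}
Every $m$-significant fit of rank at most $r$ has coordinates. Take $B$ to be $(\frac1n\sum_{p\in I}\tilde p\tilde p^\top)^{1/2}$ restricted to its range. Then the last inequality is (\ref{for-sig}).

Let $e_p=p-\tilde p$ and $\phi=\Phi/n$, and let $\Phi_X=\sum_{p\in X}\|e_p\|^2$ for $X\subseteq I$. Set
\begin{equation*}
t=\lfloor\delta^2m\rfloor,\qquad t'=t+\lfloor\delta t\rfloor .
\end{equation*}
Let $T$ consist of the $t$ points of $I$ with the largest $\|e_p\|$, and let $J=I\setminus T$. For a sample $S$ and a function $f$ on $J$, write $\av[f]=\frac1n\sum_{p\in J}f(p)$ and $\hav[f]=\frac1{|S|}\sum_{p\in S\cap J}f(p)$. Define
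\begin{equation*}
\Sigma=\av[x_px_p^\top],\qquad M=\av[e_px_p^\top],\qquad C=\av[e_pe_p^\top],
\end{equation*}
and define $\hat\Sigma,\hat M,\hat C$ in the same way with $\hav$. Since $t\kappa/n\le\delta^2$, we have $(1-\delta^2)\Id\preceq\Sigma\preceq\Id$.

\begin{lemma}
\label{lem-imp1}
Let $a\ge1$, and let $S$ be a uniform sample of at least $\frac{8a\kappa}{\delta^4}\ln\frac{10r}{\eta}$ points. With probability at least $1-\eta$, all of the following hold.
\begin{enumerate}
\item[(i)] $|S\setminus J|\le\big(\theta+2\delta^2(1+\theta)\big)|S|/\kappa$.
\item[(ii)] $\hat\Sigma\succeq(1-\delta^2)\Sigma$, and hence $\hat\Sigma\succeq(1-\delta^2)^2\Id$.
\item[(iii)] $\|\hat M-M\|_F\le\delta^2\sqrt\phi$.
\item[(iv)] $\tr\hat C\le(1+\delta)\phi$ and $\|\hat C-C\|_F\le\delta\phi/\sqrt a$.
\end{enumerate}
\end{lemma}

The proof uses standard concentration bounds and is given in Section~\ref{sec-proof-imp1}. The next lemma shows that $t'$ extra outliers can be taken back at almost the price that the fit itself pays for them.

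\begin{lemma}
\label{lem-imp2}
Let $1\le\Gamma\le\delta^{-2}$, and suppose that $\dist(\tilde p,F)^2\le\Gamma\Phi/m$ for all $p\in I$. Then
\begin{equation*}
\Delta^{-z}(P,F)\le\Delta^{-(z+t')}(P,F)+\Phi_T+5\delta\sqrt\Gamma\,\Phi .
\end{equation*}
\end{lemma}
\begin{proof}
Let $d_1\le d_2\le\cdots$ be the distances from the points of $P$ to $F$, and let $\ell_1\le\ell_2\le\cdots$ be the values $\|e_p\|$, $p\in I$. The triangle inequality gives $d_i\le\ell_i+\sqrt{\Gamma\Phi/m}$ for $i\le n-z$. Any $t'$ of the values $\ell_i^2$ sum to at most $(1+\delta)\Phi_T$, and $t'\le(1+\delta)\delta^2m$. Therefore
\begin{equation*}
\sum_{i=n-z-t'+1}^{n-z}d_i^2\le(1+\delta)\big(\sqrt{\Phi_T}+\delta\sqrt{\Gamma\Phi}\big)^2\le\Phi_T+5\delta\sqrt\Gamma\,\Phi .
\end{equation*}
The left side equals $\Delta^{-z}(P,F)-\Delta^{-(z+t')}(P,F)$. \qed
\end{proof}

\begin{lemma}
\label{lem-imp3}
Let $\mathcal F$ be a family of sets such that the ranges $\{p\mid\dist(p,F)^2>x\}$, with $F\in\mathcal F$ and $x\ge0$, have VC-dimension at most $v$. Let $S'$ be a uniform sample of $\Theta\big(\frac{\kappa^2}{\delta^{6}}(v+\log\frac2\eta)\big)$ points, or let $S'=P$ if $t'=t$. There is an explicit integer $z'$ such that, with probability at least $1-\eta$, every minimizer $F\in\mathcal F$ of $\Delta^{-z'}(S',\cdot)$ satisfies
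\begin{equation*}
\Delta^{-(z+t')}(P,F)\le\Cost(J,F_0)\qquad\text{for all }F_0\in\mathcal F .
\end{equation*}
\end{lemma}
\begin{proof}
Since $|J|\ge n-z-t$, it suffices to show that all $F\in\mathcal F$ satisfy
\begin{equation}
\Delta^{-(z+t')}(P,F)\le\frac n{|S'|}\Delta^{-z'}(S',F)\le\Delta^{-(z+t)}(P,F). \label{for-sand}
\end{equation}
If $t'=t$, take $z'=z+t$. In this case $n<2\kappa/\delta^3$, so $P$ is smaller than the stated sample size.

Otherwise $\gamma=\frac{t'-t}{3n}\ge\frac{\delta^3}{12\kappa}$. By~\cite{LLS01}, with probability at least $1-\eta$ the sample estimates the fraction of $P$ in every range within $\pm\gamma$. As $|S'|\ge1/\gamma$, we can choose $z'$ with $\frac{z'}{|S'|}-\frac{z+t}{n}\in[\gamma,2\gamma]$. Then (\ref{for-sand}) holds for the integrands in (\ref{for-int}) at every $x$. \qed
\end{proof}

\section{Uniform Sampling for PCA with Outliers}
\label{sec-pca}

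\textbf{High-level idea.} Consider a game in which we choose a subspace and an adversary chooses a significant fit. We pay the cost of our subspace on the inliers of the fit, minus the cost of the fit. By the minimax theorem, it is enough to answer each \emph{mixture} of fits.

A mixture keeps the point $p$ with some probability $w_p$, and gives it an average leverage $\Pi_{pp}$. Conditioned on $p$ being kept, its average leverage is $\Pi_{pp}/w_p\le1/m$. So conditioning raises the leverage of $p$ by at most $(1-w_p)/m$, and raises the total leverage from $r$ to at most $r+z/m$. We show that this many dimensions match the mixture exactly. The argument uses only linear and semidefinite constraints, which makes the game solvable in polynomial time. On a sample, the solution is good for the sampled points of $J$, although the algorithm never learns which points these are.

For a point set $X$ with Gram matrix $G=(\langle p,p'\rangle)_{p,p'\in X}$, and reals $m>0$ and $R\ge0$, define
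\begin{align*}
\mathcal Y&=\{Y\in\R^{D\times D}\mid 0\preceq Y\preceq\Id,\ \tr Y\le R\},\\
\mathcal K&=\Big\{(w,\Pi)\ \Big|\ w\in[0,1]^X,\ \ 0\preceq\Pi\preceq\diag(w),\ \ \Pi_{pp}\le\frac{w_p}m\ \ \forall p,\ \ \tr\Pi+\sum_{p\in X}\frac{1-w_p}m\le R\Big\},\\
g(Y;w,\Pi)&=\tr(G\Pi)-\sum_{p\in X}w_p\,p^\top Yp .
\end{align*}

\begin{algorithm}[tb]
\caption{\textsc{Fractional PCA Outliers}}
\label{alg-1}
\begin{algorithmic}
\STATE {\bfseries Input:} A point set $X$; two reals $m>0$ and $R\ge0$.
\STATE
\begin{enumerate}
\item Express the points in an orthonormal basis of their span.
\item Compute $Y\in\mathcal Y$ minimizing the convex function $\max_{(w,\Pi)\in\mathcal K}g(Y;w,\Pi)$.
\end{enumerate}
\STATE {\bfseries Output} $Y$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{the-main}
Let $P$ be any point set.
\begin{enumerate}
\item[(i)] On input $(P,m,R)$, Algorithm~\ref{alg-1} returns in polynomial time a matrix $Y\in\mathcal Y$ such that $\Cost(I,Y)\le\Phi$ for every $m$-significant fit of $P$ with load at most $R$.
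\item[(ii)] If $q+1>\theta=z/m$, one can sample in polynomial time a subspace $W$ of dimension at most $r+q$ such that
\begin{equation*}
\E\,\Cost(I,W)\le\rho_q(\theta)\,\Phi
\end{equation*}
for every $m$-significant fit of $P$ with rank at most $r$ and at most $z$ outliers.
\end{enumerate}
\end{theorem}

\begin{remark}
\textbf{(i)} Since $\Delta^{-z}(P,W)\le\Cost(P_{opt},W)$, on a significant instance we get $\E\,\Delta^{-z}(P,W)\le\rho_q(\theta)\,\OPT$. The theorem says more, because the true inliers need not form an optimal solution. \textbf{(ii)} The matrix $Y$ depends on $r$ and $z$ only through $r+z/m$. In this sense one dimension is worth exactly $m$ outliers.
\end{remark}

\begin{algorithm}[tb]
\caption{\textsc{Uniform Sampling PCA Outliers}}
\label{alg-2}
\begin{algorithmic}
\STATE {\bfseries Input:} $P$ and the numbers $r,z,m,q$; parameters $\delta\in(0,\frac1{10}]$, $\eta\in(0,1)$ and $a\ge1$, such that $\theta'=\theta+5\delta^2(1+\theta)<q+1$.
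\STATE
\begin{enumerate}
\item Draw a uniform sample $S$ of $\lceil\frac{8a\kappa}{\delta^4}\ln\frac{10r}\eta\rceil$ points from $P$.
\item Run Algorithm~\ref{alg-1} on $S$ with $m'=(1-\delta^2)^2|S|/\kappa$ and $R=r+\theta'$, obtaining $Y$.
\item Round $Y$ to a subspace $W$ of dimension at most $r+q$ by Lemma~\ref{lem-round}.
\end{enumerate}
\STATE {\bfseries Output} $W$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{the-sample}
Fix an $m$-significant fit of $P$ with rank at most $r$ and at most $z$ outliers. With probability at least $1-\eta$ over $S$, the output of Algorithm~\ref{alg-2} satisfies
\begin{equation*}
\E\,\Delta^{-z}(P,W)\le\E\,\Cost(I,W)\le
\begin{cases}
(2+7\delta)\,\rho_q(\theta')\,\Phi&\text{if }a=1,\\
(1+7\delta)\,\rho_q(\theta')\,\Phi&\text{if }a=r+\theta',
\end{cases}
\end{equation*}
where the expectation is over Step 3. The running time is $O(|S|^2D)+\mathrm{poly}(|S|)$.
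\end{theorem}

\begin{remark}
On an $(\epsilon_1,\epsilon_2)$-significant instance we take $\Phi=\OPT$. The sample size then depends only on $r,\epsilon_1,\epsilon_2,\delta$ and $\eta$, and $\rho_q(\theta')\to\rho_q(\theta)$ as $\delta\to0$. In particular, rank $r$ suffices whenever $\epsilon_1>\epsilon_2$. This is the same condition under which~\cite{DHY19} return exactly $k$ centers.
\end{remark}

\subsection{Proof of Theorem~\ref{the-main}}

Here $X=P$. We first check that $\mathcal K$ is a relaxation of the set of fits.

\begin{lemma}
\label{lem-relax}
For every $m$-significant fit with load at most $R$, there is $(w,\Pi)\in\mathcal K$ such that $\Cost(I,Y)-\Phi\le g(Y;w,\Pi)$ for all $Y\in\mathcal Y$.
\end{lemma}
\begin{proof}
Let $w$ be the indicator vector of $I$. Let $X_I$ and $L$ be the $D\times n$ matrices with columns $p$ and $\tilde p$, respectively, for $p\in I$, and with zero columns elsewhere. Let $\Pi$ be the projector onto the row space of $L$.

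The vectors of this row space vanish outside $I$, so $0\preceq\Pi\preceq\diag(w)$. The entry $\Pi_{pp}$ is the maximum of $v_p^2$ over the vectors $v$ of the row space with $\|v\|\le1$, and this is at most $1/m$ by (\ref{for-sig}). Also, $\tr\Pi$ is the rank of the fit. Hence $(w,\Pi)\in\mathcal K$. Finally, since $L=L\Pi$,
\begin{equation*}
\Phi=\|X_I-L\|_F^2\ge\|X_I(\Id-\Pi)\|_F^2=\sum_{p\in I}\|p\|^2-\tr(G\Pi).
\end{equation*}
Subtracting this from $\Cost(I,Y)=\sum_{p\in I}(\|p\|^2-p^\top Yp)$ proves the lemma. \qed
\end{proof}

\begin{lemma}
\label{lem-mix}
For every $(w,\Pi)\in\mathcal K$, there is $Y\in\mathcal Y$ with $g(Y;w,\Pi)=0$.
\end{lemma}
\begin{proof}
If $w_p=0$, the row and column of $\Pi$ indexed by $p$ vanish, and we drop this index. On the remaining indices, define
\begin{equation*}
A=\diag(w)^{-1/2}\,\Pi\,\diag(w)^{-1/2}.
\end{equation*}
Then $0\preceq A\preceq\Id$, and
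\begin{equation}
\tr A=\sum_p\frac{\Pi_{pp}}{w_p}=\tr\Pi+\sum_p(1-w_p)\frac{\Pi_{pp}}{w_p}\le\tr\Pi+\sum_p\frac{1-w_p}m\le R. \label{for-trace}
\end{equation}
Let $X_w$ be the matrix with columns $\sqrt{w_p}\,p$. Take its polar decomposition $X_w=U(X_w^\top X_w)^{1/2}$, where $U$ is a partial isometry and $U^\top X_w=(X_w^\top X_w)^{1/2}$. Set $Y=UAU^\top$. Since $\|U\|\le1$, we have $Y\in\mathcal Y$. Moreover,
\begin{equation*}
\sum_pw_p\,p^\top Yp=\tr(AU^\top X_wX_w^\top U)=\tr(AX_w^\top X_w)=\tr(G\Pi),
\end{equation*}
so $g(Y;w,\Pi)=0$. \qed
\end{proof}

\begin{lemma}
\label{lem-round}
Let $0\preceq Y\preceq\Id$ with $\tr Y\le r+\theta$, and let $q+1>\theta$. One can sample in polynomial time a subspace $W$ of dimension at most $r+q$ such that $\E\,\Cost(X,W)\le\rho_q(\theta)\Cost(X,Y)$ for every point set $X$.
\end{lemma}
\begin{proof}
Write $\rho=\rho_q(\theta)$. Let $Y=\sum_iy_iv_iv_i^\top$ be an eigendecomposition, and set $y_i'=(1-\rho(1-y_i))_+\in[0,1]$. We claim that $\sum_iy_i'\le r+q$.

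If $\theta\le q$, then $y_i'=y_i$ and the claim is clear. Otherwise let $N$ be the number of positive $y_i'$. The claim is again clear if $N\le r+q$. For $N\ge r+q+1$ we have $\sum_iy_i'\le N-\rho(N-r-\theta)$. This bound is decreasing in $N$ and equals $r+q$ at $N=r+q+1$.

Now use systematic sampling~\cite{Mad49}. Place disjoint half-open intervals of lengths $y_i'$ in $[0,r+q)$, and draw $\alpha$ uniformly from $[0,1)$. Let $W$ be spanned by those $v_i$ whose intervals meet $\alpha+\mathbb Z$. At most $r+q$ vectors are chosen, and $v_i$ is omitted with probability $1-y_i'\le\rho(1-y_i)$. \qed
\end{proof}

We can now prove Theorem~\ref{the-main}. The sets $\mathcal Y$ and $\mathcal K$ are nonempty, compact and convex, and $g$ is affine in $Y$ and in $(w,\Pi)$. The minimax theorem and Lemma~\ref{lem-mix} give
\begin{equation*}
\min_{Y\in\mathcal Y}\ \max_{(w,\Pi)\in\mathcal K}g(Y;w,\Pi)=\max_{(w,\Pi)\in\mathcal K}\ \min_{Y\in\mathcal Y}g(Y;w,\Pi)\le0 .
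\end{equation*}
Together with Lemma~\ref{lem-relax}, this proves the bound in (i). The inner maximum on the left is a semidefinite program, and its solution provides a subgradient in $Y$. So Step 2 takes polynomial time~\cite{GLS88}. Part (ii) follows by taking $R=r+\theta$ and applying Lemma~\ref{lem-round}.

\subsection{Proof of Theorem~\ref{the-sample}}

We use the notation of Section~\ref{sec-imp} and assume that the events of Lemma~\ref{lem-imp1} hold. Let $Q=\Id-Y$ and
\begin{equation*}
h=\tr(B^\top QB)=\frac1n\sum_{p\in I}\tilde p^\top Q\tilde p .
\end{equation*}

\begin{lemma}
\label{lem-s1}
$\hav[p^\top Qp]\le\tr\hat C$ and $h\le5\phi$.
\end{lemma}
\begin{proof}
The points $\tilde p$, $p\in S\cap J$, form a fit of $S$ with cost $|S|\tr\hat C$. For such $p$ and any $u$, (\ref{for-coord}) and Lemma~\ref{lem-imp1}(ii) give
\begin{equation*}
\langle\tilde p,u\rangle^2\le\kappa\|B^\top u\|^2\le\frac{\kappa}{(1-\delta^2)^2}\,u^\top B\hat\Sigma B^\top u=\frac1{m'}\sum_{p'\in S\cap J}\langle\tilde p',u\rangle^2 .
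\end{equation*}
So this fit is $m'$-significant. By Lemma~\ref{lem-imp1}(i), its load is at most $r+\frac{\theta+2\delta^2(1+\theta)}{(1-\delta^2)^2}\le r+\theta'$. Theorem~\ref{the-main}(i) gives the first claim. For the second claim, $\tilde p=p-e_p$ implies
\begin{equation*}
(1-\delta^2)^2h\le\hav[\tilde p^\top Q\tilde p]\le2\,\hav[p^\top Qp]+2\tr\hat C\le4(1+\delta)\phi ,
\end{equation*}
and $\delta\le\frac1{10}$. \qed
\end{proof}

\begin{lemma}
\label{lem-s2}
$\Cost(J,Y)\le\Phi_J+(\delta+\beta)\Phi$, where $\beta=\min\{1+\delta,\ \delta\sqrt{R/a}\}$.
\end{lemma}
\begin{proof}
Expanding $p=Bx_p+e_p$, we obtain
\begin{equation*}
\av[p^\top Qp]-\hav[p^\top Qp]=\tr\big(B^\top QB(\Sigma-\hat\Sigma)\big)+2\tr\big(B^\top Q(M-\hat M)\big)+\tr\big(Q(C-\hat C)\big).
\end{equation*}
Since $\Sigma-\hat\Sigma\preceq\delta^2\Id$, the first term is at most $\delta^2h$. Since $Q^2\preceq Q$, we have $\|QB\|_F^2\le h$, and the second term is at most $2\delta^2\sqrt{h\phi}$. These two terms add up to at most $10\delta^2\phi\le\delta\phi$. The third term equals $\tr C-\tr\hat C+\tr(Y(\hat C-C))$. So Lemma~\ref{lem-s1} gives
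\begin{equation*}
\av[p^\top Qp]\le\tr C+\delta\phi+\tr\big(Y(\hat C-C)\big).
\end{equation*}
The last term is at most $\tr\hat C\le(1+\delta)\phi$. It is also at most $\|Y\|_F\|\hat C-C\|_F\le\sqrt R\cdot\delta\phi/\sqrt a$. Multiplying by $n$ completes the proof. \qed
\end{proof}

It remains to handle $T$, whose cost the sample need not reflect. For $p\in I$ we have $\tilde p^\top Q\tilde p\le\|x_p\|^2h\le5\kappa\phi$. Thus $\sum_{p\in T}\tilde p^\top Q\tilde p\le5\delta^2\Phi$, and
\begin{equation*}
\Cost(T,Y)\le\big(\sqrt{\Phi_T}+\delta\sqrt{5\Phi}\big)^2\le\Phi_T+5\delta\Phi .
\end{equation*}
Adding Lemma~\ref{lem-s2} gives $\Cost(I,Y)\le(1+6\delta+\beta)\Phi$. We always have $\beta\le1+\delta$, and $\beta\le\delta$ when $a=R$. Applying Lemma~\ref{lem-round} with $\theta'$ proves Theorem~\ref{the-sample}.

\section{Uniform Sampling for Projective Clustering with Outliers}
\label{sec-proj}

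Let $r=k(j+1)$. Let $C_1^*,\dots,C_k^*$ be the clusters of an optimal solution, and let $\tilde p$ be the projection of $p\in C_i^*$ onto its flat $F_i^*$. This is a fit with $I=P_{opt}$ and $\Phi=\OPT$.

Condition (\ref{for-sig}) is too weak here, because several wrong flats can together cover all but one point of a cluster (see Section~\ref{sec-example}). We therefore test each cluster against unions of flats. The condition below bounds the sensitivities of the projected points, which were used for coresets by Varadarajan and Xiao~\cite{VX12}.

\begin{definition}[$(\epsilon_1,\epsilon_2)$-Significant Instance of Projective Clustering]
\label{def-proj}
Let $z=\frac{\epsilon_2}rn$ and $m=\frac{\epsilon_1}rn$. The instance is $(\epsilon_1,\epsilon_2)$-significant if some optimal solution satisfies
\begin{equation}
\dist(\tilde p,F)^2\le\frac1m\sum_{p'\in C_i^*}\dist(\tilde p',F)^2 \label{for-psig}
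\end{equation}
for all $i$, all $p\in C_i^*$, and all unions $F$ of at most $k$ flats of dimension at most $j$.
\end{definition}

\begin{algorithm}[tb]
\caption{\textsc{Uniform Sampling Projective Clustering Outliers}}
\label{alg-3}
\begin{algorithmic}
\STATE {\bfseries Input:} An $(\epsilon_1,\epsilon_2)$-significant instance with $\theta<1$; parameters $\epsilon,\eta\in(0,1)$.
\STATE
\begin{enumerate}
\item Set $\delta=\frac{\epsilon}{25}\sqrt{1-\theta}$. Draw a uniform sample $S$ of $\lceil\frac{8\kappa}{\delta^4}\ln\frac{10r}\eta\rceil$ points. Let $\mathcal F$ be the family of feasible solutions contained in the span of $S$.
\item Take $S'$ and $z'$ as in Lemma~\ref{lem-imp3}, with $v=\Theta(|S|^2k\log2k)$.
\item Find $F\in\mathcal F$ minimizing $\Delta^{-z'}(S',F)$.
\end{enumerate}
\STATE {\bfseries Output} $F$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{the-proj}
If $\epsilon_1>\epsilon_2$, Algorithm~\ref{alg-3} reads $\mathrm{poly}(k,j,\frac1{\epsilon_1},\frac1\epsilon,\frac1{1-\theta},\log\frac1\eta)$ points. With probability at least $1-2\eta$, it returns at most $k$ flats of dimension at most $j$ with $\Delta^{-z}(P,F)\le(1+\epsilon)\OPT$.
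\end{theorem}

\begin{remark}
\textbf{(i)} Step 3 can enumerate the partitions of $S'$ and compute one SVD for each part, after projecting onto the span of $S$. The time is exponential in the sample size, but linear in $D$ and independent of $n$.

\textbf{(ii)} For $j=0$, condition (\ref{for-psig}) says that each cluster has at least $m$ points. For an example with $j=1$, suppose that a cluster projects to $N\ge4k$ equally spaced points on a unit segment. Along this line, the distance to a flat has the form $\sqrt{c_1(x-x_0)^2+c_2}$ with $c_1,c_2\ge0$. If $|x-x_0|\ge\frac1{8k}$, its value at $x$ is at least $\frac1{9k}$ of its maximum on the segment. At least $N/2$ of the points satisfy this for all $k$ flats, so (\ref{for-psig}) holds with $m=N/(162k^2)$.
\end{remark}

\begin{proof}(\textbf{of Theorem~\ref{the-proj}})
\emph{Coordinates.} Let $f$ be an affine function on $F_i^*$, and let $\nu$ be a unit normal to $F_i^*$. The distance from $y\in F_i^*$ to the flat $\{y'+f(y')\nu\mid y'\in F_i^*\}$ is $|f(y)|/\sqrt{1+\|\nabla f\|^2}$. So (\ref{for-psig}) gives $f(\tilde p)^2\le\frac1m\sum_{p'\in C_i^*}f(\tilde p')^2$ for $p\in C_i^*$.

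Let $\mathcal L\subset\R^I$ be the space of vectors that, on each cluster, are affine functions of $\tilde p$. Then $\dim\mathcal L\le r$, and each $u\in\mathcal L$ has $u_p^2\le\|u\|^2/m$. Take an orthonormal basis of $\mathcal L$, and let $x_p$ be $\sqrt n$ times the vector of its entries at $p$. Each coordinate of $\tilde p$ defines a vector in $\mathcal L$, so (\ref{for-coord}) holds for some $B$.

For any matrix $B'$, the points $B'x_p$ with $p\in C_i^*$ are an affine image of the points $\tilde p$, so they lie in a flat of dimension at most $j$. By optimality, $B$ minimizes $\sum_{p\in I}\|p-B'x_p\|^2$. Therefore $\sum_{p\in I}e_px_p^\top=0$, and
\begin{equation*}
\|M\|_F=\frac1n\Big\|\sum_{p\in T}e_px_p^\top\Big\|_F\le\frac1n\sqrt{t\kappa\Phi}\le\delta\sqrt\phi .
\end{equation*}

\emph{A good member of $\mathcal F$.} Assume the events of Lemma~\ref{lem-imp1}, and let $\hat B=\hav[p\,x_p^\top]\,\hat\Sigma^{-1}=B+\hat M\hat\Sigma^{-1}$. Its columns lie in the span of $S$, and
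\begin{equation*}
\|\hat B-B\|_F\le\frac{\delta+\delta^2}{(1-\delta^2)^2}\sqrt\phi\le2\delta\sqrt\phi .
\end{equation*}
The points $\hat Bx_p$ lie in some $F_0\in\mathcal F$, and $\sum_{p\in I}\|\hat Bx_p-\tilde p\|^2=n\|\hat B-B\|_F^2$. Hence
\begin{equation*}
\Cost(J,F_0)\le\big(\sqrt{\Phi_J}+2\delta\sqrt\Phi\big)^2\le\Phi_J+5\delta\Phi .
\end{equation*}

\emph{The returned solution.} The squared distance from $p$ to a flat in the span of $S$ is $\|p\|^2$ plus a quadratic polynomial in the projection of $p$ onto that span. So the ranges in Lemma~\ref{lem-imp3} are intersections of at most $k$ halfspaces in dimension $O(|S|^2)$. Their VC-dimension is $O(|S|^2k\log2k)$~\cite{BEHW89}. With probability at least $1-\eta$, that lemma gives
\begin{equation}
\Delta^{-(z+t')}(P,F)\le\Phi_J+5\delta\Phi\le2\Phi . \label{for-p1}
\end{equation}
Let $X$ consist of the $n-z-t'$ points of $P$ nearest to $F$, and let $H=\sum_{p\in I}\dist(\tilde p,F)^2$. By (\ref{for-psig}), each term of $H$ is at most $H/m$. Also, $|I\setminus X|\le z+t'\le(\theta+2\delta^2)m$. Therefore
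\begin{equation*}
(1-\theta-2\delta^2)H\le\sum_{p\in I\cap X}\dist(\tilde p,F)^2\le2\Cost(X,F)+2\Phi\le6\Phi .
\end{equation*}
Since $2\delta^2\le\frac{1-\theta}2$, Lemma~\ref{lem-imp2} applies with $\Gamma=\frac{12}{1-\theta}$. Combined with (\ref{for-p1}), it yields
\begin{equation*}
\Delta^{-z}(P,F)\le\Phi_J+\Phi_T+5\delta(1+\sqrt\Gamma)\Phi\le(1+\epsilon)\Phi ,
\end{equation*}
as claimed. \qed
\end{proof}

\section{Success Probability}
\label{sec-boost}

Theorem~\ref{the-sample} bounds an expectation. In~\cite{DHY19}, the best of several candidates is chosen by scanning the entire input, because a sampled estimate miscounts the outliers. Lemma~\ref{lem-imp2} absorbs this miscount, so the choice can be made in sub-linear time.

\begin{theorem}
\label{the-boost}
Consider an $(\epsilon_1,\epsilon_2)$-significant instance of PCA with outliers. Let $q+1>\theta$, $\rho=\rho_q(\theta)$, and $\epsilon,\eta\in(0,1)$. In time $\mathrm{poly}(r,\frac1{\epsilon_1},\rho,\frac1\epsilon,\frac1\eta)\cdot D$, one can find a subspace $W$ of dimension at most $r+q$ such that $\Delta^{-z}(P,W)\le(1+\epsilon)\rho\,\OPT$ with probability at least $1-4\eta$.
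\end{theorem}
\begin{proof}
We use the optimal fit, so $\Phi=\OPT$. Set
\begin{equation*}
N=\Big\lceil\frac6\epsilon\ln\frac1\eta\Big\rceil,\qquad\Gamma=\frac{10\rho N}\eta,\qquad\delta=\frac{\epsilon}{25\sqrt{\Gamma(1+\theta)}} .
\end{equation*}
Then $\theta'-\theta\le\frac{\epsilon}{1250\rho}$. Since $1/\rho_q$ is $1$-Lipschitz, $\rho'=\rho_q(\theta')\le(1+\frac\epsilon5)\rho$.

Run Algorithm~\ref{alg-2} with $a=r+\theta'$, and repeat its Step 3 independently to obtain $W_1,\dots,W_N$. Select $W$ from these by Lemma~\ref{lem-imp3}. The ranges form $N$ chains, so $v=O(\log 2N)$.

Assume the events of Lemma~\ref{lem-imp1}. By Lemmas~\ref{lem-round} and~\ref{lem-s2} and Markov's inequality, each $W_i$ satisfies
\begin{equation*}
\Cost(J,W_i)\le(1+\tfrac\epsilon5)\rho'(\Phi_J+2\delta\Phi)
\end{equation*}
with probability at least $\epsilon/6$. So some $W_i$ satisfies it with probability at least $1-\eta$.

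By Lemmas~\ref{lem-round} and~\ref{lem-s1}, the sum $\sum_i\sum_{p\in I}\dist(\tilde p,W_i)^2$ has expectation at most $5\rho'N\Phi$. It is thus at most $\Gamma\Phi$ with probability at least $1-\eta$. Summing (\ref{for-sig}) over an orthonormal basis of $W_i^\perp$ then gives $\dist(\tilde p,W_i)^2\le\Gamma\Phi/m$ for all $p$ and $i$. Lemmas~\ref{lem-imp2} and~\ref{lem-imp3} now imply
\begin{equation*}
\Delta^{-z}(P,W)\le(1+\tfrac\epsilon5)^2\rho\,(\Phi_J+2\delta\Phi)+\Phi_T+\tfrac\epsilon5\Phi\le(1+\epsilon)\rho\,\Phi .
\end{equation*}
Each of the four events fails with probability at most $\eta$. \qed
\end{proof}

\section{Examples for Theorems~\ref{the-main}--\ref{the-boost}}
\label{sec-example}

In this section $m$ is an integer.

\begin{theorem}
\label{the-lb1}
For any $r,m\ge1$ and $z,q\ge0$, the factor $\rho_q(\theta)$ in Theorem~\ref{the-main}(ii) cannot be decreased, regardless of the running time. If $\theta\ge q+1$, no finite factor is possible.
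\end{theorem}
\begin{proof}
If $\theta\ge q+1$, take $m$ copies of each of $r+q+1$ orthonormal vectors. Any $r$ of these vectors give a significant fit of cost $0$ with at most $z$ outliers, but $W$ cannot contain all of them.

If $\theta\le q$, take $n$ orthonormal points, with $I=P$ and $\tilde p=0$. Then $\Phi=n$ and $\Cost(I,W)\ge n-r-q$, and we let $n\to\infty$.

Now let $q<\theta<q+1$ and $y=z-qm$. Take orthonormal vectors $f_1,\dots,f_{r-1},g_1,\dots,g_q,v,v'$ and a small $\tau>0$. Define
\begin{equation*}
b_0=v-\tau y\,v',\qquad b_+=v+\tau(m-y)\,v',
\end{equation*}
and let $b_-$ be the reflection of $b_+$ in the line spanned by $b_0$. The set $P$ has $m$ copies of each $f_i$ and each $g_l$, $m-y$ copies of $b_0$, and $y$ copies of each of $b_+$ and $b_-$.

We consider $q+2$ fits, each of which keeps all the $f_i$ and fits them exactly.
\begin{itemize}
\item For each $l\le q$, one fit also keeps $g_l$, at cost $0$.
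\item One fit also keeps $b_0$ and $b_+$ and maps them to $v$, at cost $\tau^2my(m-y)$.
\item The mirror image of the last fit keeps $b_0$ and $b_-$, at the same cost.
\end{itemize}
Each fit is $m$-significant, has rank $r$, and has exactly $z$ outliers.

The sum of the matrices $\sum_{p\in I}pp^\top$ over these fits has rank $r+q+1$. By symmetry, the direction orthogonal to $b_0$ in the plane of $v,v'$ is an eigenvector. Its eigenvalue is $\lambda=2y\tau^2m^2/(1+\tau^2y^2)$, which for small $\tau$ is the smallest positive one. So every subspace of dimension $r+q$ has total cost at least $\lambda$ on the $q+2$ inlier sets. The factor is therefore at least
\begin{equation*}
\frac{\lambda}{2\tau^2my(m-y)}\ \longrightarrow\ \frac m{m-y}=\frac1{q+1-\theta}
\end{equation*}
as $\tau\to0$. \qed
\end{proof}

The next bounds concern the objective $\Delta^{-z}$ itself. They hold for adaptive algorithms, where a query returns one input point.

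\begin{theorem}
\label{the-lb2}
Suppose that an algorithm returns a subspace of dimension at most $r+q$, and achieves a finite approximation ratio with probability at least $2/3$ on all significant instances with parameters $n,r,m,z$, where $n\ge3z+r(m+1)$.
\begin{enumerate}
\item[(i)] If $q+1\le\min\{r,\theta\}$, it makes $\Omega(n/(q+1))$ queries.
\item[(ii)] If $m>q+1$, it makes $\Omega(n/m)=\Omega(r/\epsilon_1)$ queries.
\end{enumerate}
\end{theorem}
\begin{proof}
In both parts $\OPT=0$, and the points are presented in uniformly random order.

(i) Let $d=q+1$, so that $z\ge dm$. Take orthogonal subspaces $V_0,V_1,V_2$ of dimensions $r-d$, $d$, $d$. Let $A_0\subset V_0$ have $n-2z-d$ points. For $i=1,2$, let $A_i\cup B_i\subset V_i$ with $|A_i|=z$ and $|B_i|=d$. In each subspace, we obtain the points by repeating every basis vector at least $m+1$ times and perturbing slightly. They are then in linear general position within the subspace, with leverages below $1/m$. (If $d=r$, then $A_0$ consists of copies of the origin.)

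The instance $P_i=A_0\cup A_1\cup A_2\cup B_i$ is significant, with the optimal subspace $V_0+V_i$. By general position, a subspace that does not contain $V_0$, or does not contain $V_i$, misses more than $z$ points of $P_i$. Since $V_0+V_1+V_2$ has dimension $r+q+1$, no output is correct for both $P_1$ and $P_2$. For a random $i$, the algorithm has no information on $i$ until it queries a point of $B_i$. So with $s$ queries it succeeds with probability at most $\frac12+\frac{sd}n$.

(ii) In dimension $D>z+r+q$, take independent uniformly random unit vectors. Use $m$ copies of each of $u_1,\dots,u_r$ and one copy of each of $z$ further vectors, and put the other points at the origin. This instance is significant. A solution of cost $0$ must contain $rm$ nonzero points. Without $u_r$, it contains at most $(r-1)m+q+1<rm$ of them. The output almost surely misses $u_r$ unless a copy is queried, which has probability at most $sm/n$. \qed
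\end{proof}

By Theorems~\ref{the-boost} and~\ref{the-lb2}(i), when $\theta<r+1$ the least number of extra dimensions for sub-linear time approximation is exactly $\lfloor\theta\rfloor$.

\textbf{Bounded leverage does not suffice for projective clustering.} Let $z=0$, $j\ge1$ and $r=k(j+1)$. Take $m$ copies of each of $r$ affinely independent points. Choose $j+1$ of these $r$ points at random, and add one point drawn uniformly from their convex hull. Then $\OPT=0$, and the optimal fit satisfies (\ref{for-sig}).

A $j$-flat can contain the added point with positive probability only if it is the affine hull of the chosen points. So an algorithm that makes $s$ queries and outputs $K$ flats succeeds with probability at most $\frac sn+K/\binom r{j+1}$. With $o(n)$ queries, it needs $\Omega(k^{j+1})$ flats.

\section{Future Work}

Three gaps remain. First, our sample for the ratio $(1+\epsilon)\rho_q(\theta)$ is larger than the lower bound by a factor of about $r$, and we do not know whether this is necessary. Second, Theorem~\ref{the-lb1} concerns the cost on the inliers of all significant fits. It does not exclude a better polynomial time ratio for the weaker objective $\Delta^{-z}$. Third, Theorem~\ref{the-proj} does not cover $\theta\ge1$, where one would like to know how many extra flats are needed.

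\section{Proof of Lemma~\ref{lem-imp1}}
\label{sec-proof-imp1}

Let $s=|S|$. We use two known inequalities for the average of $s$ independent copies of a random variable $\xi$.
\begin{itemize}
\item (\cite{Pin94,SZ07}) If $\xi$ takes values in a Hilbert space, $\|\xi\|\le b$ and $\E\|\xi\|^2\le\sigma^2$, then with probability at least $1-\eta'$ the average is within $\frac{2b\ln(2/\eta')}s+\sqrt{\frac{2\sigma^2\ln(2/\eta')}s}$ of $\E\xi$.
\item (\cite{Tro12}) If $\xi$ is a $d\times d$ matrix with $0\preceq\xi\preceq b\,\Id$ and $\E\xi=\Id$, and $\gamma\in(0,1)$, then the average is $\succeq(1-\gamma)\Id$ with probability at least $1-d\,e^{-\gamma^2s/(2b)}$.
\end{itemize}
With $\eta'=\eta/5$ and our sample size, the deviation in the first inequality is at most
\begin{equation}
\frac{b\,\delta^4}{4a\kappa}+\frac{\sigma\delta^2}{2\sqrt{a\kappa}} . \label{for-dev}
\end{equation}
By the choice of $T$, every $p\in J$ has $\|e_p\|^2\le\Phi/(t+1)\le\kappa\phi/\delta^2$. Below, $p$ is uniform in $P$, and in (ii)--(iv) we set $\xi=0$ for $p\notin J$.

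(i) Let $\xi$ indicate that $p\notin J$. Then $\E\xi\le(\theta+\delta^2)/\kappa$. With $b=1$ and $\sigma^2=(1+\theta)/\kappa$, the bound (\ref{for-dev}) is at most $\delta^2(1+\theta)/\kappa$.

(ii) Apply the second inequality to $\xi=\Sigma^{-1/2}x_px_p^\top\Sigma^{-1/2}$, with $b=\kappa/(1-\delta^2)$ and $\gamma=\delta^2$. It fails with probability at most $r(\frac\eta{10r})^3\le\eta/5$.

(iii) Let $\xi=e_px_p^\top$ with the Frobenius norm. With $b=\kappa\sqrt\phi/\delta$ and $\sigma^2=\kappa\phi$, the bound (\ref{for-dev}) is at most $\delta^2\sqrt\phi$.

(iv) Let $\xi=\|e_p\|^2$ or $\xi=e_pe_p^\top$. With $b=\kappa\phi/\delta^2$ and $\sigma^2=\kappa\phi^2/\delta^2$, the bound (\ref{for-dev}) is at most $\delta\phi/\sqrt a$. Also, $\tr C\le\phi$.

A union bound over these five events proves the lemma. \qed

\section{Extension of Theorem~\ref{the-main} to Mean Estimation}
\label{sec-ext}

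For $I\subseteq P$, let $\mu_I$ be its mean and let $\sigma_I^2$ be the largest eigenvalue of its covariance matrix $\mathrm{Cov}_I$.

\begin{theorem}
\label{the-mean}
Given $P$ and $z<n/2$, one can compute in polynomial time a point $\mu$ such that
\begin{equation*}
\|\mu-\mu_I\|^2\le\frac z{n-2z}\,\sigma_I^2\qquad\text{for every }I\subseteq P\text{ with }|I|=n-z .
\end{equation*}
The constant is optimal for all $n$, $z$ and $D$.
\end{theorem}

\begin{remark}
Chen {\em et al.}~\cite{CSS24} study the stronger model in which an $\varepsilon$ fraction of a set with covariance at most $\sigma^2\Id$ is replaced. Their analysis gives the squared error $\frac{8\varepsilon}{1-2\varepsilon}\sigma^2$. In that model the unchanged points have $\sigma_I^2\le\frac{\sigma^2}{1-\varepsilon}$, and their mean is within $\sigma\sqrt{\varepsilon/(1-\varepsilon)}$ of the original one. So Theorem~\ref{the-mean} gives $\frac{4\varepsilon}{1-2\varepsilon}\sigma^2$. We claim optimality only for added outliers.
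\end{remark}

\begin{proof}(\textbf{of Theorem~\ref{the-mean}})
Let $m=n-z$ and $R=1+\theta$, and note that $\frac\theta{1-\theta}=\frac z{n-2z}$. Let $\mathcal K'$ consist of the pairs in $\mathcal K$ with $\sum_pw_p=m$ and $\Pi\mathbf 1=w$. Let $X_\mu$ have the columns $p-\mu$. On $\mathcal K'$, the matrix $N=X_\mu(\diag(w)-\Pi)X_\mu^\top$ does not depend on $\mu$. For $\mu$ in the convex hull of $P$, and $Z\succeq0$ with $\tr Z=1$, define
\begin{equation*}
g'(\mu,Z;w,\Pi)=\tr(X_\mu\Pi X_\mu^\top)-\frac\theta{1-\theta}\tr(ZN).
\end{equation*}
This is convex in $(\mu,Z)$ and linear in $(w,\Pi)$. If $w$ is the indicator of $I$ and $\Pi=ww^\top/m$, then $(w,\Pi)\in\mathcal K'$ and
\begin{equation*}
g'=m\Big(\|\mu-\mu_I\|^2-\frac\theta{1-\theta}\tr(Z\,\mathrm{Cov}_I)\Big).
\end{equation*}
We output the point $\mu$ of a pair $(\mu,Z)$ minimizing $\max_{\mathcal K'}g'$. By the minimax theorem, it suffices to answer each $(w,\Pi)\in\mathcal K'$ with $g'\le0$.

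Take $\mu=\frac1m\sum_pw_pp$. Define $A$ as in Lemma~\ref{lem-mix}, and let $X_w=X_\mu\diag(w)^{1/2}$. The unit vector $u=(\sqrt{w_p/m})_p$ satisfies $Au=u$ and $X_wu=0$. By (\ref{for-trace}), the matrix $A-uu^\top\succeq0$ has trace at most $\theta$. Thus $b=\tr(X_\mu\Pi X_\mu^\top)$ satisfies
\begin{equation*}
b=\tr\big((A-uu^\top)X_w^\top X_w\big)\le\theta\,\lambda_{\max}\big(N+X_\mu\Pi X_\mu^\top\big)\le\theta\big(\lambda_{\max}(N)+b\big).
\end{equation*}
So $g'\le0$ when $Z$ is the projector onto a top eigenvector of $N$.

For optimality, place $n-2z$ points at $0$ and $z$ points at each of $\pm1$ on a line. Removing one of the two outer groups leaves a set with mean $\pm z/m$ and variance $z(n-2z)/m^2$. Every $\mu$ is at distance at least $z/m$ from one of these two means. \qed
\end{proof}

\end{document}
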